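\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}

\title{Fast Entry-wise Evaluation of the Gauss-Newton Hessian Matrix\\ with Near-Optimal Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized algorithm that evaluates entries of the Gauss-Newton Hessian (GNH) matrix of a multilayer perceptron with width $d$, depth $L$, $N=d^2L$ weights and $n$ data points. For accuracy $\epsilon$, the method of Chen, Reiz, Yu, Bungartz and Biros needs $\bigO(Nn)$ storage and $\bigO(n+d/\epsilon^2)$ work per entry. Inner-product sketches need $\bigO(N/\epsilon^2)$ storage, which cannot be improved for general Gram matrices. Our algorithm has the same variance bound, takes $\bigO(1/\epsilon^2)$ expected work per entry, and stores $\bigO(N\min\{1/\epsilon^2,\sqrt{dL}/\epsilon,N\})$ numbers. We prove that this many bits are necessary, already for a fixed ReLU network with the squared loss. The precomputation costs $\bigO(\min\{d,1/\epsilon^2,1+\sqrt{N/n}/\epsilon\})$ gradient evaluations, plus a term independent of $n$. The main idea is to store only a few Monte Carlo samples per weight and to borrow the rest from a carefully selected list of other weights.
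\end{abstract}

\section{Introduction}\label{s:intro}

Take a multilayer perceptron (MLP) with $L$ layers of width $d$, and data pairs $(x_i^0,y_i)$ for $i=1,\dots,n$. The network computes
\[
x_i^\ell=\phi(W_\ell\,x_i^{\ell-1}),\qquad \ell=1,\dots,L,
\]
where $W_\ell\in\R^{d\times d}$ and the activation $\phi$ acts on each coordinate. We collect the $N=d^2L\ge2$ weights in a vector $w$. The loss $f(x_i^L,y_i)$ is convex in its first argument.

\begin{definition}[Gauss-Newton Hessian]
Let $J_i=\partial_wx_i^L\in\R^{d\times N}$, and write $\frac1n\partial^2_{xx}f(x_i^L,y_i)=R_i^TR_i$ with $R_i\in\R^{d\times d}$. The GNH matrix is $H=\sum_iJ_i^TR_i^TR_iJ_i$. Equivalently,
\[
H_{km}=\sum_{i=1}^nv_k(i)^Tv_m(i),\qquad v_k(i)=R_iJ_ie_k .
\]
\end{definition}

This matrix is usually too large to store, but hierarchical solvers and preconditioners need only some of its entries~\cite{chen}. We therefore look for a small representation of $H$ from which any requested entry can be estimated quickly. We use the error criterion of the sampling theorem in~\cite{chen}.

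\begin{definition}[$\epsilon$-estimator]
Let $0<\epsilon<1$. A random matrix $\tilde H$ is an $\epsilon$-estimator of a positive semidefinite matrix $H$ if, for all $k$ and $m$,
\[
\E[\tilde H_{km}]=H_{km},\qquad \Var[\tilde H_{km}]\le\epsilon^2H_{kk}H_{mm}.
\]
\end{definition}

\subsection{Previous work}

Earlier methods either sample or sketch. Chen, Reiz, Yu, Bungartz and Biros~\cite{chen} sample data points with probabilities that depend on the requested entry. After a precomputation with $\bigO(dnN)$ work and $\bigO(nN)$ storage, they evaluate an entry of an $\epsilon$-estimator with $\bigO(n+d/\epsilon^2)$ work. Length-squared sampling from one of the two vectors~\cite{dkm,tang} reduces the work per entry to $\bigO(\epsilon^{-2})$. Coordinated sampling~\cite{daliri24} achieves the same with $\bigO(\epsilon^{-2})$ stored numbers per vector. Its extension to matrix products~\cite{daliri25} saves storage when rows are sparse, but it targets the Frobenius norm, and the storage is still proportional to $\epsilon^{-2}$.

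Sketching methods multiply the Jacobian by a random matrix with $\bigO(\epsilon^{-2})$ rows~\cite{ccf,sarlos,weinberger}; see~\cite{martens12,sun} for their use on curvature matrices. They need $\bigO(N/\epsilon^2)$ storage and $\bigO(\epsilon^{-2})$ work per entry. A sketch is built with $\bigO(n\min\{d,\epsilon^{-2}\})$ back-propagations of single data points. Alon and Klartag~\cite{ak} showed that $\Omega(N/\epsilon^2)$ bits are needed to represent all inner products of $N$ vectors in the unit ball to within $\epsilon$, for $2/\sqrt N\le\epsilon\le0.1$. A polynomial saving in storage therefore has to use the structure of the network. Recently, Alman and Vassilevska Williams~\cite{av} obtained faster entry queries for very thin matrix products, but with nearly quadratic storage.

\subsection{Contributions}

Our bounds are expressed in terms of
\begin{equation}\label{e:rM}
r=\min\Big\{\frac1{\epsilon^2},\ \frac{\sqrt{dL}}{\epsilon},\ N\Big\},\qquad
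M=\min\Big\{dn,\ \frac n{\epsilon^2},\ n+\frac{\sqrt{nN}}\epsilon\Big\}.
\end{equation}
The new terms are $\sqrt{dL}/\epsilon$ and $n+\sqrt{nN}/\epsilon$.

To see where the first comes from, note that a row of $R_iJ_i$ can be stored in $2dL$ numbers. Let each weight $k$ own $b$ rows, sampled according to their importance for $k$. We show that $k$ has a list of $\bigO(D)$ weights whose pooled samples give variance $\bigO(H_{kk}H_{mm}/(bD))$ for every $m$ \emph{outside} the list. For $m$ inside the list, we store the answer. This takes $\bigO(b\,dL+D)$ numbers per weight. Minimizing under the constraint $bD\approx\epsilon^{-2}$ gives $\sqrt{dL}/\epsilon$.

We prove two main results.
\begin{itemize}
\item An $\epsilon$-estimator of the GNH matrix can be stored in $\bigO(Nr)$ numbers so that each entry takes $\bigO(\epsilon^{-2})$ expected work. The precomputation takes $\bigO(NM)$ work plus a term independent of $n$ (Theorem~\ref{th:main}).
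\item Every representation with this accuracy needs $\Omega(Nr)$ bits once $n\ge dr$, whatever its running time (Theorem~\ref{th:lower}). Thus all three regimes of $r$ are tight up to the word length.
\end{itemize}
For example, at $\epsilon=N^{-1/2}$ a sketch is as large as $H$ itself, while we store $\bigO(N^2/\sqrt d)$ numbers. At $n=N$ and $\epsilon=d^{-1/2}$, our whole precomputation costs $\bigO(\sqrt d)$ gradient evaluations, compared with $\bigO(d)$ for~\cite{chen} and for sketching.

Several ingredients are borrowed. The precomputation combines deflation with probing, as in Hutch++~\cite{hutchpp}. Pooled samples are weighted by a variant of the balance heuristic~\cite{veach}, and the weights are estimated by the waiting-time device of Karp, Luby and Madras~\cite{klm}. The lists come from the optimality condition for log-optimal mixtures~\cite{cover}. Trading stored answers against samples to reach a $1/\epsilon$ rate has a precedent in sketches of graph Laplacians~\cite{andoni}. The lower bound uses bit extraction by networks~\cite{bmm} and a reconstruction argument in the style of~\cite{dy,liberty}.

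\paragraph{Outline}
Section~\ref{s:background} fixes the computational model. Section~\ref{s:alg} develops the algorithm. Section~\ref{s:lower} proves the lower bound and compares the methods, and Section~\ref{s:conclusion} concludes. The symbol $\|\cdot\|$ denotes the Euclidean norm.

\section{Background}\label{s:background}

\subsection{Back-propagation \& factored rows}

Fix a data point $i$ and a vector $z\in\R^d$. Back-propagation computes
\[
\delta^L=\phi'(W_Lx_i^{L-1})\circ(R_i^Tz),\qquad
\delta^{\ell}=\phi'(W_{\ell}x_i^{\ell-1})\circ(W_{\ell+1}^T\delta^{\ell+1})\quad(\ell<L)
\]
with $\bigO(N)$ work, where $\circ$ is the entry-wise product. The entry of the row vector $z^TR_iJ_i$ at the weight $(W_\ell)_{\mu\nu}$ is $\delta^\ell_\mu\,(x_i^{\ell-1})_\nu$; see, e.g.,~\cite{goodfellow}. So $2dL$ numbers determine the row, and each entry costs one multiplication. We call this a \emph{factored row}. A linearized forward pass computes any single $v_k(i)$ with $\bigO(N)$ work.

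We take the $R_i$ as given. For the squared loss, $R_i=I/\sqrt n$. For the cross-entropy loss with softmax probabilities $\pi$, one can use $R_i=\mathrm{diag}(\sqrt{\pi/n})(I-\mathbf 1\pi^T)$. For a general loss, factoring the $n$ small Hessians adds $\bigO(d^3n)$ work.

\subsection{Sampling \& sketching}

Arithmetic operations and draws of uniform or Gaussian numbers have unit cost. \emph{Storage} is the size of everything that is kept after the precomputation; the data are not read again. We use three standard tools.
\begin{enumerate}
\item An alias table for a finite distribution is built in linear time and returns a sample in constant time~\cite{vose}.
\item A max-heap is built in linear time. A search from its root lists all keys above a given threshold with work proportional to one plus their number.
\item CountSketch adds each row of a matrix $V$, with an independent random sign, to an independent uniformly chosen row of an initially zero matrix $Y$. If $Y$ has $\lceil2/\epsilon^2\rceil$ rows, then $Y^TY$ is an $\epsilon$-estimator of $V^TV$~\cite{ccf,weinberger}.
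\end{enumerate}

\section{Fast evaluation of entries with small storage}\label{s:alg}

We first replace $H$ by the Gram matrix of $\bigO(M)$ factored rows. We then compress that Gram matrix by sharing samples among its columns.

\subsection{Precomputation algorithm}

Random probing of a data point is inaccurate only for the weights to which that point contributes heavily. There are few such pairs of a weight and a point, so we treat them exactly.

\begin{theorem}[Row reduction]\label{th:rows}
With $\bigO(NM)$ work one can compute a matrix $V$, consisting of $\bigO(M)$ factored rows, such that $V^TV$ is an $\epsilon$-estimator of $H$.
\end{theorem}

\begin{proof}
If $M=dn$, take all rows of all $R_iJ_i$. Otherwise let $t$ be a positive integer, chosen below, and put $\lambda=t\epsilon^2/4$.

For each $i$, back-propagate four independent standard Gaussian vectors $g_{i1},\dots,g_{i4}\in\R^d$, and compute for all $k$
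\[
\omega_k(i)=\frac14\sum_{a=1}^4\big(g_{ia}^Tv_k(i)\big)^2,\qquad \omega_k=\sum_{i=1}^n\omega_k(i).
\]
This costs $\bigO(nN)$. Let $K_i=\{k:\omega_k(i)>\lambda\omega_k\}$. Each $k$ lies in at most $1/\lambda$ of these sets, and in none if $\lambda\ge1$.

Compute an orthonormal basis of the span of $\{v_k(i):k\in K_i\}$, at a cost of $\bigO(N+d^2)=\bigO(N)$ per element of $K_i$. Let $\Pi_i$ be the orthogonal projector onto the complement of this span. The rows of $V$ are the vectors $z^TR_iJ_i$, where for each $i$ the vector $z$ runs over the basis and over $t$ vectors $\Pi_ig/\sqrt t$ with fresh standard Gaussian $g$.

There are at most $nt+4N/(t\epsilon^2)$ rows, and only $nt$ if $\lambda\ge1$. The choices $t=\lceil\sqrt{N/n}/\epsilon\rceil$ and $t=\lceil4/\epsilon^2\rceil$ give the two remaining terms of $M$. Each row costs $\bigO(N)$ work.

Now condition on the sets $K_i$. The contribution of point $i$ to $(V^TV)_{km}$ has mean
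\[
v_k(i)^T(I-\Pi_i)v_m(i)+v_k(i)^T\Pi_iv_m(i)=v_k(i)^Tv_m(i),
\]
so the estimator is conditionally unbiased. We have $\Var[(g^Tx)(g^Ty)]=\|x\|^2\|y\|^2+(x^Ty)^2$, and $\Pi_iv_k(i)=0$ for $k\in K_i$. Averaging over the sets $K_i$ gives
\begin{equation}\label{e:rowvar}
\Var[(V^TV)_{km}]\le\frac2t\sum_i\Pr[k\notin K_i]\,\|v_k(i)\|^2\|v_m(i)\|^2 .
\end{equation}
Suppose $v_k(i)\ne0$. The indicator of $k\notin K_i$ is at most $\lambda\omega_k/\omega_k(i)$. The variable $4\omega_k(i)/\|v_k(i)\|^2$ is chi-squared with four degrees of freedom, so $\E[\|v_k(i)\|^2/\omega_k(i)]=2$. By independence between data points,
\[
\|v_k(i)\|^2\Pr[k\notin K_i]\le\lambda\Big(\|v_k(i)\|^2+2\sum_{i'\ne i}\|v_k(i')\|^2\Big)\le2\lambda H_{kk}.
\]
Hence \eqref{e:rowvar} is at most $(4\lambda/t)H_{kk}H_{mm}=\epsilon^2H_{kk}H_{mm}$.
\end{proof}

\subsection{Monte Carlo algorithm with shared samples}\label{s:mc}

In this subsection and the next, $V$ is fixed. We index its rows by $j$ and denote its columns by $V_k$. Put $u_k=V_k/\|V_k\|$ and $p_k(j)=u_k(j)^2$, so that $p_k$ is a probability distribution on the rows. For a zero column we put $u_k=p_k=0$. Such a column owns no samples and no list, and its entries in $V^TV$ are returned as zero.

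We assign each term of $u_k^Tu_m$ to the column that is larger in that row. For $p_k(j)>0$, define
\[
\rho_{km}(j)=\frac{u_m(j)}{u_k(j)}\cdot
\begin{cases}1,&p_m(j)<p_k(j),\\ 1/2,&p_m(j)=p_k(j),\\ 0,&p_m(j)>p_k(j).\end{cases}
\]
Then
\begin{equation}\label{e:split}
u_k^Tu_m=\E_{j\sim p_k}[\rho_{km}(j)]+\E_{j\sim p_m}[\rho_{mk}(j)].
\end{equation}

The next quantities refer to a fixed $k$, which we omit from the notation. For a set $\Lambda$ of columns that contains $k$, let
\[
a_m(j)=\min\Big\{1,\frac{p_m(j)}{p_k(j)}\Big\},\qquad
\sigma_\Lambda(j)=\sum_{l\in\Lambda}a_l(j),\qquad
s_\Lambda(m)=\E_{j\sim p_k}\Big[\frac{a_m(j)}{\sigma_\Lambda(j)}\Big].
\]
Note that $\rho_{km}^2\le a_m\le1$. Since $a_k=1$, we also have $\sigma_\Lambda\ge1$ and $s_\Lambda\le1$. The score $s_\Lambda(m)$ is small if the rows that $k$ shares with $m$ are covered many times by columns of $\Lambda$.

Given an integer $1\le D\le N$, we call a random list $\Lambda_k\ni k$ \emph{admissible} if
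\begin{equation}\label{e:adm}
|\Lambda_k|\le600D\quad\text{always},\qquad
\E\big[s_{\Lambda_k}(m)\,\mathbf 1\{m\notin\Lambda_k\}\big]\le\frac6D\quad\text{for all }m .
\end{equation}
Such lists are constructed in \S\ref{s:lists}. Given the lists and an integer $b\ge1$, we store the following for each $k$, using independent samples throughout:
\begin{enumerate}
\item[(S1)] the norm $\|V_k\|$ and the list $\Lambda_k$;
\item[(S2)] $b$ rows drawn from $p_k$, in factored form;
\item[(S3)] for each $m\in\Lambda_k$, the average of $\rho_{km}(j)$ over $bD$ further rows $j\sim p_k$. These rows are then discarded.
\end{enumerate}
This is $\bigO(N(b\,dL+D))$ numbers. For a stored row $j$, every $u_l(j)$ is available in constant time. An entry is evaluated as
\begin{equation}\label{e:est}
\tilde H_{km}=\|V_k\|\,\|V_m\|\,(Y_{km}+Y_{mk}),
\end{equation}
where $Y_{km}$ is computed by Algorithm~\ref{alg:query}.

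\begin{algorithm}[htbp]
\caption{Monte Carlo with shared samples}\label{alg:query}
\begin{algorithmic}[1]
\STATE \textbf{Input:} indices $k$ and $m$. Write $\Lambda=\Lambda_k$.
\STATE If $m\in\Lambda$, return the average stored in (S3). Otherwise set $Y_{km}=0$.
\FOR{each $l\in\Lambda$ and each of the $b$ rows $j$ owned by $l$}
\STATE With probability $1-\min\{1,p_k(j)/p_l(j)\}$, skip this row.
\STATE Run independent trials until one succeeds. A trial draws $l'\in\Lambda$ uniformly and succeeds with probability $a_{l'}(j)$. Let $Z$ be the number of trials.
\STATE Add $Z\rho_{km}(j)/(b|\Lambda|)$ to $Y_{km}$.
\ENDFOR
\STATE \textbf{Output:} $Y_{km}$.
\end{algorithmic}
\end{algorithm}

The ratio $Z/|\Lambda|$ estimates $1/\sigma_\Lambda(j)$. Computing $\sigma_\Lambda(j)$ exactly would cost $|\Lambda|$ operations per row.

\begin{theorem}[Sampling error and cost]\label{th:mc}
If the lists are admissible, then \eqref{e:est} is an unbiased estimator of $V_k^TV_m$ with
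\[
\Var[\tilde H_{km}]\le\frac{52}{bD}\,\|V_k\|^2\|V_m\|^2 ,
\]
and it is computed with $\bigO(bD)$ expected work.
\end{theorem}

\begin{proof}
Condition on $\Lambda=\Lambda_k$. If $m\in\Lambda$, then $Y_{km}$ has mean $\E_{j\sim p_k}[\rho_{km}(j)]$ and variance at most $1/(bD)$. Suppose that $m\notin\Lambda$.

\paragraph{Unbiased estimator}
A given sample of column $l$ equals $j$ and is not skipped with probability $\min\{p_l(j),p_k(j)\}=p_k(j)a_l(j)$. In that case $Z$ is geometric with success probability $\sigma_\Lambda(j)/|\Lambda|$, so
\[
\E[Z]=\frac{|\Lambda|}{\sigma_\Lambda(j)},\qquad \E[Z^2]\le\frac{2|\Lambda|^2}{\sigma_\Lambda(j)^2}.
\]
With $j$ ranging over the support of $p_k$, we obtain
\[
\E[Y_{km}\mid\Lambda]=\sum_{l\in\Lambda}\sum_jp_k(j)a_l(j)\frac{\rho_{km}(j)}{\sigma_\Lambda(j)}=\E_{j\sim p_k}[\rho_{km}(j)].
\]
The conditional mean is thus the same for every $\Lambda$, and \eqref{e:split} gives unbiasedness.

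\paragraph{Variance}
The $b|\Lambda|$ contributions to $Y_{km}$ are independent. Using $\rho_{km}^2\le a_m$,
\[
\Var[Y_{km}\mid\Lambda]\le\frac1b\sum_{l\in\Lambda}\sum_jp_k(j)a_l(j)\frac{2a_m(j)}{\sigma_\Lambda(j)^2}=\frac2b\,s_\Lambda(m).
\]
Averaging both cases over $\Lambda$ with \eqref{e:adm} gives $\Var[Y_{km}]\le13/(bD)$. The same bound holds for $Y_{mk}$. Their sum therefore has variance at most $52/(bD)$, even though they are dependent.

\paragraph{Work}
The test $m\in\Lambda$ costs $\bigO(D)$, and the loop visits at most $b|\Lambda|$ rows. The expected total number of trials is
\[
b\sum_{l\in\Lambda}\sum_jp_k(j)a_l(j)\frac{|\Lambda|}{\sigma_\Lambda(j)}=b|\Lambda|.\qedhere
\]
\end{proof}

\subsection{Selecting the lists}\label{s:lists}

The scores of the members of any list sum to one. Hence a list whose members all score $\Omega(1/D)$ has length $\bigO(D)$. We reach such a list, with low scores outside it, by a local search on a fractional version of the problem. We assume an alias table for every $p_k$ and, for every row $j$, a heap on the keys $p_1(j),\dots,p_N(j)$. These take $\bigO(NM)$ work in total.

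\begin{theorem}[Admissible lists]\label{th:lists}
For every nonzero column $k$ and every integer $1\le D\le N$, an admissible list $\Lambda_k$ can be computed with $\bigO((D^2+N)\log^4N)$ expected work.
\end{theorem}

\begin{proof}
Let $q_0$ be the power of two with $D/(2N)<q_0\le D/N$. We maintain a vector $q=(q_m)_{m\ne k}$ of powers of two in $[q_0,1]$, all equal to $q_0$ at the start. Write $|q|=\sum_mq_m$ and
\[
\sigma_q(j)=1+\sum_{m\ne k}q_ma_m(j),\qquad s_q(m)=\E_{j\sim p_k}\Big[\frac{a_m(j)}{\sigma_q(j)}\Big].
\]
Three properties are immediate. The scores are nonincreasing in $q$. If each coordinate of $q$ changes by a factor of at most two, so does each score. Finally,
\begin{equation}\label{e:sum}
\sum_{m\ne k}q_m\,s_q(m)\le1 .
\end{equation}

\paragraph{Testing all scores at once}
A \emph{probe} first draws $j\sim p_k$. It then makes $\lceil|q|\rceil$ independent draws, each of which returns $l$ with probability $q_l/\lceil|q|\rceil$ and returns nothing with the remaining probability. Let $X$ be the sum of $a_l(j)$ over the returned indices, so that $\E[1+X\mid j]=\sigma_q(j)$. With probability $1/(1+X)$, the probe draws $U$ uniformly from $(0,1)$ and uses the heap to report every $m\ne k$ with $p_m(j)\ge Up_k(j)$.

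The probability that $m$ is reported is $\E[a_m(j)/(1+X)]$. By Lemma~\ref{l:inv}, it lies in $[s_q(m),2s_q(m)]$. By \eqref{e:sum}, the expected number of reports is at most $2/q_0$. A probe thus takes $\bigO(|q|+N/D)$ expected work.

A \emph{test at level $\tau$} runs $T=\lceil C\tau^{-1}\ln N\rceil$ fresh probes, where $C$ is a large absolute constant. It marks the indices that are reported at least $\tau T$ times. By Lemma~\ref{l:chernoff}, with probability at least $1-N^{1-C/6}$ the test is \emph{correct}, meaning that for all $m\neq k$
\[
m\text{ marked}\ \Rightarrow\ s_q(m)>\tau/4,\qquad m\text{ unmarked}\ \Rightarrow\ s_q(m)<2\tau .
\]

\paragraph{Local search}
A \emph{sweep} consists of two phases.
\begin{enumerate}
\item \emph{Shrink.} Activate all $m$ with $q_m>q_0$. While some index is active, run a test at level $1/(64D)$, deactivate the marked indices, halve $q_m$ for the remaining active ones, and deactivate those that reach $q_0$.
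\item \emph{Grow.} Activate all $m$ with $q_m<1$. While some index is active, run a test at level $1/D$, deactivate the unmarked indices, double $q_m$ for the remaining active ones, and deactivate those that reach $1$.
\end{enumerate}
We stop after the first sweep whose grow phase increases $|q|$ by at most $D$. If the increases in all grow phases together ever exceed $D(1+16\ln N)$, we abort and return $\{k\}$.

Whatever the tests return, there are at most $2+16\ln N$ sweeps, each phase runs at most $\log_2(1/q_0)$ tests, and $|q|=\bigO(D\log N)$ throughout. A test costs $\bigO(N)$ for setup plus $\bigO(D\log N)$ probes, which is $\bigO((D^2+N)\log^2N)$ in expectation. There are $\bigO(\log^2N)$ tests, so the work bound follows. For large $C$, all tests are correct with probability at least $1-1/N$. Assume for now that they are.

\paragraph{Convergence}
Consider the potential
\[
\Phi(q)=\E_{j\sim p_k}[\ln\sigma_q(j)]-\frac{|q|}{16D},\qquad
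\frac{\partial\Phi}{\partial q_m}=s_q(m)-\frac1{16D}.
\]
A coordinate that is halved has score below $1/(32D)$ before the step. Its score therefore stays below $1/(16D)$ on the segment from the old $q$ to the new one, and a halving step does not decrease $\Phi$. A coordinate that is doubled has score above $1/(4D)$ before the step, and hence above $1/(8D)$ on the segment. So a doubling step that increases $|q|$ by $\Delta$ increases $\Phi$ by at least $\Delta/(16D)$. Initially $\Phi\ge-1/16$, and always $\Phi\le\ln N$. The total increase is therefore at most $D(1+16\ln N)$, and the search does not abort.

Scores do not fall during a shrink phase. At its end, every $m$ thus has $q_m=q_0$ or $s_q(m)>1/(256D)$, and \eqref{e:sum} gives $|q|\le Nq_0+256D\le257D$. Scores do not rise during a grow phase. Consequently the final vector satisfies
\begin{equation}\label{e:final}
|q|\le258D,\qquad s_q(m)<2/D\quad\text{whenever }q_m<1 .
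\end{equation}

\paragraph{Rounding}
Let $\Lambda$ contain $k$, and let it contain each $m\ne k$ independently with probability $q_m$. Return $\Lambda_k=\Lambda$ if $|\Lambda|\le600D$, and $\Lambda_k=\{k\}$ otherwise. Under \eqref{e:final}, $|\Lambda|$ has mean at most $259D$ and variance at most $258D$. By Chebyshev's inequality, the second case has probability less than $1/D$.

If $q_m=1$, then $m\in\Lambda$. If $q_m<1$, then Lemma~\ref{l:inv} gives $\E[s_\Lambda(m)\mid q]\le2s_q(m)<4/D$. When a test is incorrect or $\Lambda$ is too long, we use $s_{\Lambda_k}(m)\le1$. Altogether, the expectation in \eqref{e:adm} is at most $4/D+1/N+1/D\le6/D$.
\end{proof}

\subsection{Overall algorithm}

\begin{theorem}[Main result]\label{th:main}
For every MLP, every data set and every $0<\epsilon<1$, let $r$ and $M$ be as in \eqref{e:rM}. There is an $\epsilon$-estimator $\tilde H$ of the GNH matrix with the following costs.
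\begin{itemize}
\item The storage is $\bigO(Nr)$.
\item Each entry is evaluated with $\bigO(\epsilon^{-2})$ expected work.
\item The precomputation takes $\bigO(NM+Nr\,\epsilon^{-2}\log^4N)$ expected work. If $\epsilon^{-2}\le dL$, it takes only $\bigO(NM+Nr)$ work.
\end{itemize}
For $0<\delta\le1/2$, at $\bigO(\log(1/\delta))$ times these costs, each entry can be estimated to within $\epsilon\sqrt{H_{kk}H_{mm}}$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Compute $V$ by Theorem~\ref{th:rows}, and let $H'=V^TV$. We build an $\epsilon$-estimator of $H'$ in one of three ways.

If $\epsilon^{-2}\le dL$, then $r=\epsilon^{-2}$. We store a CountSketch of $V$, which takes $\bigO(NM+Nr)$ work.

If $\epsilon^{-2}>dL$ and $\sqrt{dL}/\epsilon\ge N$, then $r=N$. We estimate both terms of \eqref{e:split} by averages over $\lceil4/\epsilon^2\rceil$ samples and store all entries. This takes $\bigO(NM+Nr\epsilon^{-2})$ work.

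In the remaining case, $r=\sqrt{dL}/\epsilon$. Put $D=\lceil r\rceil\le N$ and $b=\lceil52/(\epsilon^2D)\rceil$, and apply Theorems~\ref{th:mc} and~\ref{th:lists}. Since $dL\le D\le2\epsilon^{-2}$, we have $b\,dL=\bigO(r)$ and $bD=\bigO(\epsilon^{-2})$. These are the claimed bounds on the storage per weight and the work per entry. Since $N\le(dL)^2\le D^2$, the lists cost $\bigO(ND^2\log^4N)$ in total. The averages (S3) cost $\bigO(NbD^2)$. Both costs are $\bigO(Nr\epsilon^{-2}\log^4N)$.

It remains to combine the two stages. The result is unbiased for $H$. By the Cauchy--Schwarz inequality, $\E[H'_{kk}H'_{mm}]\le(1+\epsilon^2)H_{kk}H_{mm}$. The law of total variance gives
\[
\Var[\tilde H_{km}]\le\Var[H'_{km}]+\epsilon^2\,\E[H'_{kk}H'_{mm}]\le3\epsilon^2H_{kk}H_{mm}.
\]
The average of three independent copies is therefore an $\epsilon$-estimator. The average of twelve has error at most $\epsilon\sqrt{H_{kk}H_{mm}}$ with probability at least $3/4$, by Chebyshev's inequality. By Lemma~\ref{l:chernoff}, the median of $\bigO(\log(1/\delta))$ such averages fails with probability at most $\delta$.
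\end{proof}

\begin{remark}
Summing the variances gives $\E\|H-\tilde H\|_F^2\le\epsilon^2\,\mathrm{trace}(H)^2$. Replacing $\delta$ by $\delta/N^2$ makes all entries accurate simultaneously.
\end{remark}

\begin{remark}
Sections~\ref{s:mc} and~\ref{s:lists} use the network only through the size of a row. Let $V$ be any matrix with $N$ columns whose rows can each be stored in $P\le\epsilon^{-2}$ numbers with constant-time access to entries. The same proof gives an $\epsilon$-estimator of $V^TV$ with storage $\bigO(N\sqrt P/\epsilon)$ and $\bigO(\epsilon^{-2})$ expected work per entry. For layers of unequal width, $P$ is at most twice the number of neurons.
\end{remark}

\section{Optimality of the storage}\label{s:lower}

\subsection{Lower bound}

The following theorem places no restriction on the form of the representation or on running times. By Chebyshev's inequality, it applies in particular to every $(\epsilon/2)$-estimator.

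\begin{theorem}[Storage lower bound]\label{th:lower}
Let $d\ge34$, $L\ge2$, $0<\epsilon\le1/128$ and $n\ge dr$. There is a ReLU network of width $d$ and depth $L$ for which the following holds with the squared loss. Suppose a randomized scheme encodes every data set of size $n$ in $S$ bits, and for each $k,m$ it recovers $H_{km}$ to within $\epsilon\sqrt{H_{kk}H_{mm}}$ with probability at least $3/4$. Then $S=\Omega(Nr)$. This holds even if the decoder knows the weights and the random choices of the encoder.
\end{theorem}

\begin{proof}
Let $h$ be the largest power of two with $32h+2\le d$, and put $P=h(L-1)$. Then $P=\Theta(dL)$ and $hP=\Theta(N)$. We will hide $\Omega(Nr)$ random signs in the data and recover most of them from the entries of $H$.

\paragraph{The network}
Each layer has a constant neuron of value $1$, an accumulator neuron, and $8h$ \emph{channels} of four neurons each. Any remaining neurons copy the constant.

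A channel carries arbitrary bits $z^0,\dots,z^L$ that are specified by the input. Let $t^\ell=\sum_{a=\ell+1}^L4^{\ell+1-a}z^a$. In layer $\ell$, the four neurons of the channel have the values
\[
t^\ell+1,\qquad(6t^\ell-3)_+,\qquad(6t^\ell-4)_+,\qquad z^\ell=(2z^\ell-1)_+ .
\]
We call the last one the \emph{bit neuron}. For $\ell=0$ these values are inputs. For $\ell<L$, we have $t^\ell\in[0,1/3)$ if $z^{\ell+1}=0$ and $t^\ell\in[1,4/3)$ if $z^{\ell+1}=1$. Hence
\[
z^{\ell+1}=(6t^\ell-3)_+-(6t^\ell-4)_+,\qquad t^{\ell+1}=4(t^\ell-z^{\ell+1}).
\]
So the four pre-activations in layer $\ell+1$ are fixed linear combinations of the constant and the first three neurons in layer $\ell$. The accumulator has value $1$ in layer $0$. In layer $\ell+1$, it is the sum of the accumulator and all bit neurons of layer $\ell$. All other weights are zero. Every pre-activation has absolute value at least one, so the output is differentiable in $w$.

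The ReLU derivative at a bit neuron equals its bit, and a bit neuron feeds only the next accumulator. Let $1\le\ell\le L-1$, and let $k$ be the weight from a bit neuron of value $z'$ in layer $\ell-1$ to a bit neuron of value $z$ in layer $\ell$. It follows that
\begin{equation}\label{e:jac}
J_ie_k=z\,z'\,e_{\rm acc},
\end{equation}
where $e_{\rm acc}$ is the unit vector of the output accumulator.

\paragraph{Signed sums}
Let $4h$ of the channels carry the same bit in every layer; these are the \emph{flag bits}. The bits of the other $4h$ channels in layers $0,\dots,L-2$ are the $4P$ \emph{data bits}, and their remaining bits are zero. Every pair of a flag bit and a data bit has a weight as in \eqref{e:jac}.

Represent $1,-1,0$ as the differences of the bit pairs $(1,0),(0,1),(0,0)$. A data point then specifies arbitrary vectors $A_i,A_i'\in\{0,\pm1\}^h$ through its flag bits, and $B_i,B_i'\in\{\pm1\}^P$ through its data bits. Since $H=\frac1n\sum_iJ_i^TJ_i$, the quantity
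\[
G(\mu,\mu',\nu,\nu')=\sum_iA_i(\mu)B_i(\nu)\,A_i'(\mu')B_i'(\nu')
\]
is a signed sum of $16$ numbers $nH_{km}$. For each of them,
\begin{equation}\label{e:diag}
nH_{kk}\le\#\{i:A_i(\mu)\ne0\},\qquad nH_{mm}\le\#\{i:A_i'(\mu')\ne0\}.
\end{equation}

\paragraph{The data}
Put $c=(128\epsilon)^{-2}\ge1$. Let $\kappa$ be the largest power of two not exceeding $\min\{c,P\}$, and let $g$ be the largest power of two not exceeding $\min\{h,\sqrt{c/\kappa}\}$. Then $g^2\kappa\le c$. Considering the cases $c\le P$ and $c>P$ separately gives
\begin{equation}\label{e:gk}
\tfrac14\min\{c,\sqrt{cP},hP\}\le g\kappa\le\min\{c,\sqrt{cP},hP\}\le r .
\end{equation}

Split $\{1,\dots,h\}$ into blocks of size $g$. Create one data point for each block and each triple $(\alpha,\alpha',\beta)\in\{1,\dots,g\}^2\times\{1,\dots,\kappa\}$, as follows.
\begin{itemize}
\item On the block, $A$ and $A'$ are rows $\alpha$ and $\alpha'$ of the $\pm1$ Hadamard matrix of order $g$. Elsewhere they vanish.
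\item $B$ is row $\beta$ of the Hadamard matrix of order $\kappa$, padded with ones.
\item $B'$ consists of $P$ independent uniform signs.
\end{itemize}
These are $hg\kappa\le dr\le n$ points. The remaining points have all bits zero, and the labels are arbitrary. Let $\xi\in\{\pm1\}^K$ collect the random signs. By \eqref{e:gk}, $K=hP\,g\kappa=\Omega(Nr)$.

Let $F\in\R^K$ collect the values $G(\mu,\mu',\nu,\nu')/\sqrt{g^2\kappa}$ for $\mu,\mu'$ in a common block, $\nu\le\kappa$ and $\nu'\le P$. For a fixed block and a fixed $\nu'$, these values arise from the corresponding signs by a Kronecker product of three normalized Hadamard matrices. Thus $F=U\xi$ for a fixed orthogonal matrix $U$. Each coordinate $F_e$ is a normalized sum of independent signs, so $\E[F_e^4]\le3$.

\paragraph{Reconstruction}
Take a constant number of independent encodings and use medians, so that each entry fails with probability at most $10^{-6}$. Both counts in \eqref{e:diag} equal $g^2\kappa$. Except with probability $16\cdot10^{-6}$, we therefore obtain $F_e$ to within $16\epsilon\sqrt{g^2\kappa}\le1/8$.

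Let $\hat F_e$ be this estimate clipped to $[-12,12]$, and let $\bar F_e$ be $F_e$ clipped in the same way. Then $\E(F_e-\bar F_e)^2\le\E[F_e^4]/12^2$. Also, $|\hat F_e-\bar F_e|$ is at most $1/8$ on success and at most $24$ always. Hence
\[
\big(\E(\hat F_e-F_e)^2\big)^{1/2}\le\frac{\sqrt3}{12}+\frac18+24\sqrt{16\cdot10^{-6}}<\frac12 .
\]
It follows that $\E\|U^T\hat F-\xi\|^2\le K/4$. Each coordinate of $U^T\hat F$ with the wrong sign contributes at least one to this squared norm. So $\bigO(S)$ bits recover $\xi$ with at most $K/4$ errors in expectation, and Lemma~\ref{l:fano} gives $S=\Omega(K)$.
\end{proof}

\begin{remark}[Word length]
Theorem~\ref{th:main} counts numbers, while Theorem~\ref{th:lower} counts bits. The algorithm does not rely on long words. Rounding the factors of $V$, a sketch or a stored entry to $\bigO(\log(2/\epsilon))$ significant bits, or the averages (S3) to multiples of $\epsilon$, adds $\bigO(\epsilon)$ to the normalized error. To avoid rounding the norms, store the diagonal separately and append to $V$ a multiple of each $e_k^T$ that raises $\|V_k\|$ to the next power of two. These rows contribute zero to off-diagonal entries and need not be stored. Apart from floating-point exponents, the two bounds therefore differ by a factor $\bigO(\log(N/\epsilon))$.
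\end{remark}

\subsection{Summary \& comparison with related work}

Table~\ref{t:compare} lists the costs of an $\epsilon$-estimator. Compared with sketching, our method uses polynomially less storage when $\epsilon^{-2}$ is polynomially larger than $dL$. It uses fewer back-propagations when $d$ and $1/\epsilon$ are large and $n\gg\max\{L/\epsilon^2,N\epsilon^2\}$.

\begin{table}[htbp]
\centering\small
\caption{Asymptotic costs, with $r$ and $M$ from \eqref{e:rM}. The factor $\epsilon^{-2}\log^4N$ in the last column is absent when $\epsilon^{-2}\le dL$.}\label{t:compare}
\medskip
\begin{tabular}{|l|ccc|}\hline
&Chen et al.~\cite{chen}&Sketching&Theorem~\ref{th:main}\\\hline
work per entry&$n+d\epsilon^{-2}$&$\epsilon^{-2}$&$\epsilon^{-2}$\\
storage&$Nn$&$N\epsilon^{-2}$&$N\min\{\epsilon^{-2},\sqrt{dL}\,\epsilon^{-1},N\}$\\
precomputation&$Nnd$&$Nn\min\{d,\epsilon^{-2}\}+N\epsilon^{-2}$&$NM+Nr\,\epsilon^{-2}\log^4N$\\\hline
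\end{tabular}
\end{table}

The method is intended for large data sets. For small $n$, the second term of our precomputation can exceed $Nnd$, and for $n<r$ the storage bound of~\cite{chen} is the smaller one. Our precomputation also uses $\bigO(NM)$ temporary memory, which is released when it ends.

\section{Conclusions}\label{s:conclusion}

For large data sets, the storage needed to evaluate entries of the GNH matrix to accuracy $\epsilon$ is $N\min\{\epsilon^{-2},\sqrt{dL}/\epsilon,N\}$, up to the word length. This storage is attained with $\bigO(\epsilon^{-2})$ work per entry, independent of the data size and of the width. As $n$ grows, the precomputation costs a constant number of gradient evaluations.

Two questions remain open: whether the part of the precomputation that is independent of $n$ can be made nearly linear in the storage, and whether the work per entry can be reduced at the same storage. Our results are theoretical, and we have not tried to optimize the constants.

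\appendix
\section{Auxiliary inequalities}

\begin{lemma}\label{l:inv}
Let $X=\sum_lX_l$ be a sum of independent random variables in $[0,1]$, and let $\mu=\E X$. Then $1/(1+\mu)\le\E[1/(1+X)]\le2/(1+\mu)$.
\end{lemma}

\begin{proof}
The first inequality is Jensen's. By independence, and since $1+X-X_l\ge X$,
\[
\mu\,\E\frac1{1+X}\le\sum_l\E[X_l]\;\E\frac1{1+X-X_l}=\E\sum_l\frac{X_l}{1+X-X_l}\le1 .
\]
Adding $\E[1/(1+X)]\le1$ gives the second.
\end{proof}

\begin{lemma}[Chernoff bounds; see~\cite{mu}]\label{l:chernoff}
Let $X$ be a sum of independent random variables in $\{0,1\}$, and let $y>0$. If $\E X\ge2y$, then $\Pr[X\le y]\le e^{-y/4}$. If $\E X\le y/2$, then $\Pr[X\ge y]\le e^{-y/6}$.
\end{lemma}

\begin{lemma}[Fano's inequality; see~\cite{ct}]\label{l:fano}
Let $\xi$ be uniform on $\{\pm1\}^K$. Suppose that a message of $S$ bits, together with randomness independent of $\xi$, determines a sign vector that differs from $\xi$ in at most $K/4$ coordinates in expectation. Then $S\ge(1-h_2(1/4))K>0.18K$, where $h_2$ is the binary entropy function.
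\end{lemma}

\begin{thebibliography}{99}\small
\bibitem{av} J. Alman and V. Vassilevska Williams, \emph{Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs}, arXiv:2610.06783, 2026.
\bibitem{ak} N. Alon and B. Klartag, \emph{Optimal compression of approximate inner products and dimension reduction}, FOCS, 2017; arXiv:1610.00239.
\bibitem{andoni} A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. P. Woodruff, and Q. Zhang, \emph{On sketching quadratic forms}, ITCS, 2016; arXiv:1511.06099.
\bibitem{bmm} P. L. Bartlett, V. Maiorov, and R. Meir, \emph{Almost linear VC-dimension bounds for piecewise polynomial networks}, Neural Comput., 10 (1998).
\bibitem{ccf} M. Charikar, K. Chen, and M. Farach-Colton, \emph{Finding frequent items in data streams}, ICALP, 2002.
\bibitem{chen} C. Chen, S. Reiz, C. Yu, H.-J. Bungartz, and G. Biros, \emph{Fast approximation of the Gauss-Newton Hessian matrix for the multilayer perceptron}, SIAM J. Matrix Anal. Appl., 42 (2021); arXiv:1910.12184.
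\bibitem{cover} T. M. Cover, \emph{An algorithm for maximizing expected log investment return}, IEEE Trans. Inform. Theory, 30 (1984).
\bibitem{ct} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.
\bibitem{daliri25} M. Daliri, J. Freire, D. Li, and C. Musco, \emph{Matrix product sketching via coordinated sampling}, arXiv:2501.17836, 2025.
\bibitem{daliri24} M. Daliri, J. Freire, C. Musco, A. Santos, and H. Zhang, \emph{Sampling methods for inner product sketching}, arXiv:2309.16157, 2023.
\bibitem{dkm} P. Drineas, R. Kannan, and M. W. Mahoney, \emph{Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication}, SIAM J. Comput., 36 (2006).
\bibitem{dy} C. Dwork and S. Yekhanin, \emph{New efficient attacks on statistical disclosure control mechanisms}, CRYPTO, 2008.
\bibitem{goodfellow} I. Goodfellow, \emph{Efficient per-example gradient computations}, arXiv:1510.01799, 2015.
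\bibitem{klm} R. M. Karp, M. Luby, and N. Madras, \emph{Monte-Carlo approximation algorithms for enumeration problems}, J. Algorithms, 10 (1989).
\bibitem{liberty} E. Liberty, M. Mitzenmacher, J. Thaler, and J. Ullman, \emph{Space lower bounds for itemset frequency sketches}, PODS, 2016; arXiv:1407.3740.
\bibitem{martens12} J. Martens, I. Sutskever, and K. Swersky, \emph{Estimating the Hessian by back-propagating curvature}, ICML, 2012; arXiv:1206.6464.
\bibitem{hutchpp} R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff, \emph{Hutch++: Optimal stochastic trace estimation}, SOSA, 2021.
\bibitem{mu} M. Mitzenmacher and E. Upfal, \emph{Probability and Computing}, Cambridge University Press, 2005.
\bibitem{sarlos} T. Sarl\'os, \emph{Improved approximation algorithms for large matrices via random projections}, FOCS, 2006.
\bibitem{sun} K. Sun, \emph{Deterministic bounds and random estimates of metric tensors on neuromanifolds}, arXiv:2505.13614, 2025.
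\bibitem{tang} E. Tang, \emph{A quantum-inspired classical algorithm for recommendation systems}, STOC, 2019.
\bibitem{veach} E. Veach and L. J. Guibas, \emph{Optimally combining sampling techniques for Monte Carlo rendering}, SIGGRAPH, 1995.
\bibitem{vose} M. D. Vose, \emph{A linear algorithm for generating random numbers with a given distribution}, IEEE Trans. Software Eng., 17 (1991).
\bibitem{weinberger} K. Weinberger, A. Dasgupta, J. Langford, A. Smola, and J. Attenberg, \emph{Feature hashing for large scale multitask learning}, ICML, 2009.
\end{thebibliography}

\end{document}
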